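# Optimally Stable Sparse Encoding with Nonnegativity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegative orthogonal matching pursuit (NOMP) is a fast greedy encoder for nonnegative dictionaries. Lin and Kung state that it preserves the support of a $k$-sparse code under noise smaller than $(1-k\mu)/\sqrt2$ times the smallest coefficient, where $\mu$ is the coherence. We replace this bound by the exact worst-case noise tolerance, for every $k$ and every $\mu<1/k$. We then show that the factor $1-k\mu$ can be removed by running a few extra rounds and keeping the $k$ largest coefficients. With $b$ extra rounds, the tolerance tends to $\min\{1/\sqrt2,\sqrt{b+1}\,(1-c)\}$ as $k\to\infty$ and $k\mu\to c<1$, and no encoder can exceed $1/\sqrt2$. A number of extra rounds independent of $k$ therefore makes NOMP asymptotically optimal. Extra rounds achieve this until $1-k\mu$ falls to order $k^{-1/3}$, and no further.

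## 1. Introduction

We study how much noise a sparse encoder can absorb before the support of its output changes. This matters in representation learning, where a classifier relies on similar inputs receiving similar codes. Lin and Kung (2014) attribute the good classification accuracy of NOMP to its stability. Their main theorem states that, for a nonnegative dictionary $D$ of coherence $\mu$ and a nonnegative $k$-sparse code $z$, NOMP finds the support of $z$ from $Dz+n$ when

$$\|n\|_2<\tfrac{\sqrt2}{2}(1-k\mu)\,z_{\min}.\tag{1}$$

Here $z_{\min}$ is the smallest nonzero entry of $z$.

They remark that (1) is loose. This leaves open what the true tolerance is, and whether it has to deteriorate as $k\mu$ approaches 1. Our answers are as follows.

- **The exact tolerance.** The best constant that can multiply $z_{\min}$ in (1) is
$$\min\left\{\frac{1-\mu-(k-1)\mu^2}{\sqrt{2-2\mu-(k-1)\mu^2}},\ \frac{1-k\mu}{\sqrt{1+1/k-2\mu}}\right\}.\tag{2}$$
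It exceeds the constant in (1) for all $0<\mu<1/k$ (Theorems 1 and 3).

- **Optimal stability from a few extra rounds.** If $(1-k\mu)^3\ge50\mu$, then at most $25/(1-k\mu)^2$ extra rounds raise the constant to at least $1/\sqrt{2+4\mu}$. No encoder reaches $1/\sqrt2$ (Theorems 2 and 4). We also determine the exact asymptotic gain from each extra round, and show that the cubic condition is necessary up to a constant (Theorem 5).

*Table 1. Noise tolerance, relative to $z_{\min}$, as $k\to\infty$ and $k\mu\to c<1$.*

| Result | Tolerance |
|---|---|
| Classical bound for OMP, $c<1/2$ | at least $(1-2c)/2$ |
| Lin & Kung (2014) | at least $(1-c)/\sqrt2$ |
| NOMP, $k$ rounds (this work) | exactly $\min\{1/\sqrt2,\ 1-c\}$ |
| NOMP, $k+b$ rounds (this work) | exactly $\min\{1/\sqrt2,\ \sqrt{b+1}(1-c)\}$ |
| Best possible encoder (this work) | exactly $1/\sqrt2$ |

## 2. Related Work

For general dictionaries, orthogonal matching pursuit (OMP) recovers $k$-sparse codes when $\mu<1/(2k-1)$ (Tropp, 2004). It tolerates noise below $\frac12(1-(2k-1)\mu)z_{\min}$ (Donoho et al., 2006; Cai & Wang, 2011). Bruckstein et al. (2008) proposed a nonnegative version. Nguyen et al. (2021) proved noisy support recovery for it when $\mu<1/(2k-1)$, by showing that OMP preserves signs. Larger coherence can be handled under further assumptions, such as decaying coefficients (Herzet et al., 2016) or a support inside a less coherent subdictionary (Makurin et al., 2026).

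The closest result to ours is (1). Its published argument treats the first round and asserts that later rounds are analogous. Later residuals, however, have negative coefficients on selected atoms, so the first-round estimate does not carry over. For example, take two atoms of correlation $\mu$ and no noise. After $d_1$ is selected, the correlation of $d_2$ with the residual is $(1-\mu^2)z_2<z_2$. Our analysis does not use (1), and supplies a complete proof of it.

The idea of running extra rounds is not ours. Plumbley (2007) observed that OMP can recover after a wrong selection, and Herzet et al. (2013) gave a noiseless coherence condition for completing a partly wrong support. Zhang (2011), Livshitz (2012) and Somani et al. (2018) obtain guarantees from a multiple of $k$ rounds, under restricted isometry, small coherence or restricted strong convexity. Discarding small coefficients is also standard (Needell & Tropp, 2009; Slawski & Hein, 2011). From the analysis of greedy methods we borrow two devices: bounding the largest correlation by a weighted average, and tracking the decrease of a squared residual (e.g., DeVore & Temlyakov, 1996). To our knowledge, the exact tolerance of NOMP, its optimality after boundedly many extra rounds, and the threshold $k^{-1/3}$ are new.

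## 3. Encoding Noisy Data with Nonnegativity Constraints

Let $D$ be a dictionary of nonnegative unit-norm atoms $d_i$ with coherence at most $\mu$, where $0<\mu<1/k$. This section uses only the consequence

$$0\le\langle d_i,d_j\rangle\le\mu\qquad(i\ne j).$$

The input is $y=Dz+n$, where $z\ge0$ has support $S$ of size $k$. Atoms in $S$ are *correct* and the others are *wrong*. All norms are Euclidean. In the proofs we scale so that $z_{\min}=1$.

### 3.1. Nonnegative OMP and Its Noise Tolerance

NOMP starts from $T=\emptyset$, $\hat z=0$ and $r=y$. Each round has three steps.

1. Find $j$ maximizing $\langle d_j,r\rangle$, breaking ties arbitrarily. Stop if the maximum is not positive.
2. Add $j$ to $T$, and let $\hat z$ minimize $\|y-Dw\|$ over $w\ge0$ supported in $T$.
3. Set $r=y-D\hat z$.

The optimality conditions of step 2 are

$$\langle d_i,r\rangle\le0\ \text{ for } i\in T,\qquad \langle d_i,r\rangle=0\ \text{ if }\hat z_i>0.\tag{3}$$

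In particular, no atom is selected twice.

We allow up to $K=k+b$ rounds. NOMP *succeeds* if the final entries of $\hat z$ on $S$ are positive and strictly larger than all other entries. Keeping the $k$ largest entries then gives the support $S$. For $b=0$, success simply means $\operatorname{supp}\hat z=S$, as in (1).

The *tolerance* $R_b=R_b(k,\mu)$ is the largest $R$ such that NOMP succeeds for all $D$ and $z$ as above whenever $\|n\|<Rz_{\min}$. We write

$$\delta_K=1-K\mu,\qquad \delta=\delta_k,\qquad \nu_K=\frac{\mu}{2-K\mu},\qquad \sigma_K=\frac1{\sqrt{2+4\nu_K}}.$$

Note that $\nu_K\le\mu$ when $K\mu<1$.

### 3.2. Two Properties of Nonnegative Dictionaries

Nonnegative atoms can cancel only when their coefficients have opposite signs. Suppose that $K\mu<1$ and that a real vector $h$ is supported in a set $V$ with $|V|\le K$. Let $P$ and $N$ be the sums of the magnitudes of its positive and negative entries. Then

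$$\|Dh\|^2\ge\|h\|^2-2\mu PN,\qquad \langle d_j,Dh\rangle\le\mu P\quad(j\notin V).\tag{4}$$

Both lemmas below are stated in this setting.

**Lemma 1.** *The atoms in $V$ are linearly independent. For every $U\subseteq V$ of size $m\ge1$,*

$$\frac1m\sum_{i\in U}|h_i|\le\|Dh\|\sqrt{1/m+\nu_K}.$$

*Proof.* Let $u\in\mathbb R^K$ list the numbers $|h_i|$, $i\in V$, padded with zeros. Put $H=I-\frac\mu2\mathbf 1\mathbf 1^T$. Since $2PN\le(P+N)^2/2$, (4) gives $\|Dh\|^2\ge u^THu$. The matrix $H$ is positive definite, which proves independence. Also $H^{-1}=I+\nu_K\mathbf 1\mathbf 1^T$. By Cauchy–Schwarz,

$$(\mathbf 1_U^Tu)^2\le(\mathbf 1_U^TH^{-1}\mathbf 1_U)(u^THu)\le(m+\nu_Km^2)\|Dh\|^2.\qquad\square$$

The second lemma measures the advantage of $m$ missing correct atoms over a wrong atom. For $1\le m\le K$, put $\tau=(K-m)\mu$ and

$$A_m=\begin{cases}1-m\mu(1+\tau),&\tau\le1/2,\\ 1-m\mu(1+2\tau),&\tau>1/2.\end{cases}$$

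**Lemma 2.** *Suppose $h\ge0$ on a set $U\subseteq V$ of size $m\ge1$, and let $L=\sum_{i\in U}h_i$. Then*

$$X:=\|Dh\|^2-\mu LP\ \ge\ A_mL^2/m.$$

*Moreover, $A_m\ge\max\{\delta_K,1-3m\mu\}$, and $A_m\ge2\delta_K$ when $\tau>1/2$.*

*Proof.* Let $h$ have $s$ negative entries. Put $t=K-m-s$, $\alpha=s\mu$ and $\beta=t\mu$, so that $\alpha+\beta=\tau<1$. There are at most $t$ positive entries outside $U$, and their sum is $p=P-L$.

Each negative entry contributes $h_i^2-2\mu P|h_i|\ge-\mu^2P^2$ to the first bound in (4). For $t>0$, this gives

$$\begin{aligned}X-\frac{L^2}m&\ge\frac{p^2}t-\mu\alpha P^2-\mu LP\\&=\mu\Big[\big(\tfrac1\beta-\alpha\big)p^2-(2\alpha+1)Lp-(1+\alpha)L^2\Big]\\&\ge-\mu(1+W)L^2,\end{aligned}$$

where we minimized over $p$ and set

$$W=\alpha+\frac{\beta(\alpha+1/2)^2}{1-\alpha\beta}=\frac{\alpha+\alpha\beta+\beta/4}{1-\alpha\beta}.$$

For $t=0$ we have $p=0$, and the same bound holds with $W=\alpha$.

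If $\tau\le1/2$, then $(\alpha+1/2)^2+\alpha\beta\le(\tau+1/2)^2\le1$, so $W\le\alpha+\beta=\tau$. In every case $W\le(\tau+\tau^2/4)/(1-\tau^2/4)\le2\tau$. This proves the bound on $X$.

The bound $A_m\ge1-3m\mu$ is immediate. For the others, use $m\mu=1-\delta_K-\tau$. If $\tau\le1/2$, then $A_m=\delta_K+\tau(1-m\mu)\ge\delta_K$. If $\tau>1/2$, then $1-2m\mu>2\delta_K$, so $A_m=\delta_K+\tau(1-2m\mu)\ge2\delta_K$. $\square$

### 3.3. Stability of Nonnegative OMP in $k$ Rounds

A wrong atom is selected only if it beats all the missing correct atoms at once. When just one is missing, the noise can split its effort between lowering that atom's correlation and raising a wrong one. When many are missing, lowering all their correlations is expensive, but together they lend more correlation to the wrong atom. Bound (1) charges for both effects, although they are strongest in different rounds.

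To separate them, define for $1\le m\le k$

$$a_m=1-m\mu-m(k-m)\mu^2,\qquad \rho_m=\frac{a_m}{\sqrt{1-\mu+a_m/m}}.$$

The two terms in (2) are $\rho_1$ and $\rho_k$. They correspond to the last and the first round.

**Theorem 1.** *If $\|n\|<\min\{\rho_1,\rho_k\}\,z_{\min}$, then $k$ rounds of NOMP return a code with support $S$.*

*Proof.* We first show that

$$\rho_m\ge\min\{\rho_1,\rho_k\}\qquad(1\le m\le k).\tag{5}$$

We may assume $k\ge2$. Put $c=k\mu$ and $x=m\mu$, so that $a_m=a(x):=1-(1+c)x+x^2$ and

$$F(m):=\rho_m^{-2}=\frac{1-\mu}{a(x)^2}+\frac{\mu}{x\,a(x)}.$$

Suppose $c\le1/3$. On $(0,c]$ we have $a\ge1-c$ and $(a')^2=4a-(1-c)(3+c)$. Hence

$$a^4(a^{-2})''=20a-6(1-c)(3+c)\ge(1-c)(2-6c)\ge0.$$

Also $(xa)''=6x-2(1+c)<0$, so $1/(xa)$ is convex. Thus $F$ is convex, and (5) follows.

At $c=1/3$ we have $\mu\le1/6$, and

$$a_1(1+\tfrac32\mu)=1+\tfrac16\mu-\mu^2+\tfrac32\mu^3\ge1.$$

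Therefore

$$F(1)\le(1-\mu)(1+\tfrac32\mu)^2+1+\tfrac32\mu\le2+\tfrac72\mu\le\tfrac94(1+\mu)=F(k).$$

By convexity, $F(m)\le F(k)$ for all $m$ at this value of $\mu$.

Now fix $k$ and $m$, and let $\mu$ increase. With $\tau=(k-m)\mu$ and $\omega=a_m/\delta=1+\tau+\tau^2/\delta$, the inequality $F(m)\le F(k)$ is equivalent to

$$\frac1{m\omega}-\frac1k\le\frac{1-\mu}{\delta}\,(1-\omega^{-2}).$$

Both $\omega\ge1$ and $(1-\mu)/\delta$ are nondecreasing in $\mu$. The inequality therefore persists for $1/3\le c<1$, which proves (5).

We next analyze a stage of NOMP at which $T\subseteq S$ and the set $U=\{i\in S:\hat z_i=0\}$ has size $m\ge1$. Let $\lambda=\max_{i\in U}\langle d_i,r\rangle$. We claim that

$$\lambda>0\quad\text{and}\quad\lambda>\langle d_j,r\rangle\ \text{ for all }j\notin S.\tag{6}$$

Suppose not. Then $\lambda\le\langle d,r\rangle$, where $d$ is either the zero vector or a wrong atom. Put $h=z-\hat z$, and use the notation of Section 3.2 with $K=k$ and $V=S$. We have $P\ge L\ge m$. By (3),

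$$\langle Dh,r\rangle=\sum_{i\in U}z_i\langle d_i,r\rangle\le L\lambda.$$

Thus $v=Ld-Dh$ satisfies $\langle v,r\rangle\ge0$. Since $n=r-Dh$, we get $\langle v,n\rangle\ge-\langle v,Dh\rangle$. For every $\gamma\in[0,1]$,

$$\begin{aligned}\|n\|^2&\ge2\gamma\langle v,n\rangle-\gamma^2\|v\|^2\\&\ge\gamma(2-\gamma)\|Dh\|^2-2\gamma(1-\gamma)L\langle d,Dh\rangle-\gamma^2L^2\\&\ge\gamma(2-\gamma)X+\gamma^2\mu LP-\gamma^2L^2\\&\ge2\gamma X-\gamma^2\big(X+(1-\mu)L^2\big).\end{aligned}$$

The third line uses $\langle d,Dh\rangle\le\mu P$, and the fourth uses $P\ge L$. Lemma 2 gives $X\ge A_mL^2/m>0$. Taking $\gamma=X/(X+(1-\mu)L^2)$ and using $L\ge m$, we obtain

$$\|n\|^2\ge\frac{X^2}{X+(1-\mu)L^2}\ge\frac{A_m^2}{1-\mu+A_m/m}.\tag{7}$$

If $(k-m)\mu\le1/2$, the right side equals $\rho_m^2$. Otherwise $A_m\ge2\delta$. Since $\delta\le1-\mu$, the right side is then at least

$$\frac{4\delta^2}{1-\mu+2\delta}\ge\frac{\delta^2}{1-\mu}\ge\rho_k^2.$$

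In view of (5), both cases contradict the hypothesis. This proves (6).

By (3) and (6), each of the $k$ rounds selects a new correct atom, so finally $T=S$. At that point $U$ must be empty, since otherwise (6) would contradict (3). $\square$

Because $a_m\ge\delta$ and $1-\mu+a_m/m<2$, Theorem 1 strictly improves (1). The proof also shows that the first round is the bottleneck whenever $k\mu\ge1/3$. In that range the improvement factor tends to $\sqrt2$ as $k$ grows.

### 3.4. Improving Stability with Extra Rounds

The factor $1-k\mu$ remains in Theorem 1 because a single wrong selection is fatal in $k$ rounds. With spare rounds, the noise has to cause several wrong selections. We show that each one uses up part of the noise energy.

**Theorem 2.** *Let $b\ge0$, $K=k+b$ and $K\mu<1$. Then*

$$R_b\ge\min\Big\{\sigma_K,\ \tfrac27\sqrt{b+1}\,\delta_K\Big\},\tag{8}$$

$$R_b\ge\min\Big\{\frac1{\sqrt{2+10\mu}},\ (1-3\sqrt\mu)\sqrt{b+1}\,\delta_K\Big\}.\tag{9}$$

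*In particular, if $\delta^3\ge50\mu$ and $b=\lfloor25/\delta^2\rfloor$, then $R_b\ge\sigma_K\ge1/\sqrt{2+4\mu}$.*

*Proof.* Suppose $\|n\|$ is smaller than the right side of (8) or of (9). In either case $\|n\|<\sigma_K$. Write $\nu=\nu_K$.

We compare NOMP with a fit that is also given all the correct atoms. At any stage, let $V=S\cup T$, and let $z^*$ minimize $\|y-Dw\|$ over $w\ge0$ supported in $V$. Put

$$r^*=y-Dz^*,\qquad E=\|n\|^2-\|r^*\|^2.$$

The quantity $E$ never decreases, and $0\le E\le\|n\|^2$. Optimality of $z^*$ gives

$$\langle D(z^*-w),r^*\rangle\ge0\quad\text{for all }w\ge0\text{ supported in }V.\tag{10}$$

Taking $w=z$ and expanding $n=r^*+D(z^*-z)$ shows that $\|D(z^*-z)\|^2\le E$.

As long as $T$ contains at most $b$ wrong atoms, $|V|\le K$. Lemma 1 then shows that $z^*$ is unique and that every $U\subseteq S$ of size $m\ge1$ satisfies

$$\frac1m\sum_{i\in U}z_i^*\ \ge\ 1-\sqrt{E(1/m+\nu)}\ \ge\ 1-\frac1{\sqrt2}\ >\ \frac27.\tag{11}$$

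Here we used $E(1+\nu)\le(1+\nu)/(2+4\nu)\le1/2$. In particular, $z^*$ is positive on $S$.

*The cost of a wrong selection.* Suppose that, at such a stage, $U=S\setminus T$ has size $m\ge1$ and NOMP selects a wrong atom $d_j$. Then $j\notin V$. Put $h=z^*-\hat z$, so that $r=Dh+r^*$ and $h=z^*$ on $U$. Let $L=\sum_{i\in U}z_i^*$ and $\bar z=L/m$. By (10) with $w=\hat z$, then (3), and then the selection rule,

$$\|Dh\|^2\le\langle Dh,r\rangle=\langle Dz^*,r\rangle\le\sum_{i\in U}z_i^*\langle d_i,r\rangle\le L\langle d_j,r\rangle.$$

By (4), $\langle d_j,r\rangle\le\mu P+\langle d_j,r^*\rangle$. Lemma 2 now gives

$$\langle d_j,r^*\rangle\ge A_m\bar z>0.$$

Adding $\langle d_j,r^*\rangle d_j$ to the comparison fit is feasible after the selection. It lowers the squared residual by $\langle d_j,r^*\rangle^2$. Hence the new value $E'$ of $E$ satisfies

$$E'\ge E+A_m^2\bar z^2\ge E+\delta_K^2\bar z^2.\tag{12}$$

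*The number of wrong selections.* In case (8), each such selection adds at least $(\frac27\delta_K)^2$ to $E$, by (11). Since $E\le\|n\|^2$, there cannot be $b+1$ of them.

In case (9), we combine (11), Cauchy–Schwarz and (12) to get

$$1\le\Big(\bar z+\sqrt{E(1/m+\nu)}\Big)^2\le(A_m^2\bar z^2+E)\Big(A_m^{-2}+\frac1m+\nu\Big)\le\|n\|^2\Big(A_m^{-2}+\frac1m+\mu\Big).$$

Suppose $m\mu\le1/16$. By convexity, $(1-3x)^{-2}\le1+9x$ on $[0,1/16]$, so $A_m^{-2}\le1+9m\mu$. Also $9m\mu+1/m\le1+9\mu$, because $(m-1)(1/m-9\mu)\ge0$. We would then have $1\le\|n\|^2(2+10\mu)$, a contradiction.

Thus $1/m<16\mu$. As $E<1/2$, (11) gives $\bar z\ge1-\sqrt{17\mu/2}\ge1-3\sqrt\mu$. By (12), there again cannot be $b+1$ such selections.

*The final code.* NOMP therefore selects at most $b$ wrong atoms while $S\not\subseteq T$. If it completes $K$ rounds, it follows that $S\subseteq T$. Suppose instead that it stops early with $S\not\subseteq T$. All correlations are then nonpositive, so $\hat z$ satisfies the optimality conditions on $V$ and equals $z^*$. This is impossible, because $z^*$ is positive on $S$.

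At the end we thus have $V=T$, $|T|\le K$ and $\hat z=z^*$, which is positive on $S$. For $i\in S$ and $j\in T\setminus S$, Lemma 1 with $m=2$ gives

$$|\hat z_i-z_i|+\hat z_j\le\|n\|\sqrt{2+4\nu}<1\le z_i.$$

Hence $\hat z_i>\hat z_j$, and NOMP succeeds.

For the last assertion, $\delta^3\ge50\mu$ gives $b\mu\le\delta/2$. So $\delta_K\ge\delta/2>0$ and $\frac27\sqrt{b+1}\,\delta_K\ge\frac57>\sigma_K$. $\square$

The comparison fit appears only in the proof. The encoder needs to know neither $\|n\|$ nor $z_{\min}$.

## 4. Worst-Case Validation of the Bounds

All our extremal examples come from one family of dictionaries. Take an integer $p\ge1$ and numbers $\mu_1,\dots,\mu_q\in[0,\mu]$ with $p\sum_j\mu_j^2\le1$. Choose a nonnegative unit vector $w\in\mathbb R^{q+1}$ with $w_j=\sqrt p\,\mu_j$ for $j\le q$. With $e_i$ denoting standard basis vectors, define *row atoms* and *column atoms* in $\mathbb R^p\otimes\mathbb R^{q+1}$ by

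$$f_i=e_i\otimes w\quad(i\le p),\qquad g_j=p^{-1/2}\,\mathbf 1\otimes e_j\quad(j\le q).$$

Each family is nonnegative and orthonormal, and $\langle f_i,g_j\rangle=\mu_j$. In every example below, the noisy input $y$ is itself nonnegative.

### 4.1. Tightness for $k$ Rounds

**Theorem 3.** *For all $k\ge1$ and $0<\mu<1/k$, we have $R_0=\min\{\rho_1,\rho_k\}$.*

*Proof.* By Theorem 1, it suffices to show that $R_0\le\rho_m$ for each $m$. Put $l=k-m$. Take $m$ rows and $l+1$ columns with all $\mu_j=\mu$, which is allowed since $m(l+1)\mu^2\le k^2\mu^2<1$. Give each row the coefficient 1, and give $g_1,\dots,g_l$ a large coefficient $Z$. The only wrong atom is $g_{l+1}$.

Define

$$v=\sum_{i\le m}f_i-m\mu\sum_{j\le l}g_j,\qquad u=mg_{l+1}-v.$$

Both vectors are orthogonal to $g_1,\dots,g_l$, and

$$\langle u,v\rangle=-ma_m,\qquad\|u\|^2=m^2(1-\mu)+ma_m.$$

Let $n=\gamma u$, where $\gamma_0:=ma_m/\|u\|^2<\gamma<1$. Then

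$$y=v+\gamma u+(Z+m\mu)\sum_{j\le l}g_j.$$

While only atoms among $g_1,\dots,g_l$ have been selected, each remaining one has correlation $Z+m\mu$. Every other atom has correlation at most $l\mu Z+O(1)$. Since $l\mu<1$, NOMP selects these $l$ columns first when $Z$ is large.

The residual is then $r=v+\gamma u$. By symmetry, each row has correlation $\langle v,r\rangle/m$. The correlation of $g_{l+1}$ is $(1-\gamma)m\mu+\gamma m>0$, and it exceeds that of each row by $\langle u,r\rangle/m>0$. NOMP therefore selects the wrong atom and fails. As $\gamma\downarrow\gamma_0$, we have $\|n\|\to ma_m/\|u\|=\rho_m$. $\square$

### 4.2. A Limit for All Encoders

The next bound uses the standard argument that an encoder cannot distinguish two codes from the midpoint of their signals.

**Theorem 4.** *No encoder, even one given $D$, $k$ and $z_{\min}$, recovers the support in all instances with $\|n\|\le\sigma_kz_{\min}$. In particular, $R_b\le\sigma_k<1/\sqrt2$ for every $b$.*

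*Proof.* Take $q=\lceil k/2\rceil$ rows and $q$ columns, with all $\mu_j=\mu$. If $k$ is even, add one atom on a new coordinate, so that there are $k+1$ atoms in either case.

Put $\theta=\mu/(1-(q-1)\mu)$. Let $h$ equal $(1,\theta,\dots,\theta)$ on the rows, the negative of this on the columns, and zero on any added atom. Since $\mu(1+(q-1)\theta)=\theta$,

$$\|Dh\|^2=2\big(1+(q-1)\theta^2\big)-2\mu\big(1+(q-1)\theta\big)^2=2(1-\theta)=4\sigma_{2q}^2.$$

Let $C$ contain all atoms other than $f_1$ and $g_1$. Set $z=\max(h,0)+\mathbf 1_C$ and $\tilde z=\max(-h,0)+\mathbf 1_C$. These codes have different supports of size $k$, and both have smallest nonzero entry 1. The input $y=D(z+\tilde z)/2$ is at distance $\sigma_{2q}\le\sigma_k$ from both $Dz$ and $D\tilde z$. $\square$

The guarantee $\sigma_K$ of Theorem 2 is very close to this limit. For $K\mu<1$,

$$\sigma_k^2-\sigma_K^2=\frac{b\mu^2}{(2-(k-2)\mu)(2-(K-2)\mu)}\le b\mu^2.$$

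### 4.3. Quantifying the Impact of Extra Rounds

**Theorem 5.**

*(a) For fixed $b\ge0$, if $k\to\infty$ and $k\mu\to c\in[0,1)$, then*

$$R_b\to\min\Big\{\frac1{\sqrt2},\ \sqrt{b+1}\,(1-c)\Big\}.$$

*(b) For all $k\ge2$ and $0<\mu<1/k$,*

$$\tfrac1{13}\min\big\{1,\delta\sqrt{1+k\delta}\big\}\ \le\ \sup_{b\ge0}R_b\ \le\ 9\min\big\{1,\delta\sqrt{1+k\delta}\big\}.$$

*Proof.* Let $q=\lfloor1/(k\mu^2)\rfloor$. Take $k$ rows and $q+1$ columns, with $\mu_j=\mu$ for $j\le q$ and $\mu_{q+1}=\sqrt{1/k-q\mu^2}<\mu$. Let $z$ equal 1 on the rows and 0 on the columns. Since $k\sum_j\mu_j^2=1$,

$$Dz=\sum_if_i=\sum_jk\mu_jg_j.$$

Let $B$ be a positive integer with $B\mu<1$, which implies $B\le q$. Choose

$$n=\varepsilon\sum_{j\le B}g_j,\qquad\varepsilon>\frac{\delta}{1-B\mu}.$$

Then $\|n\|=\varepsilon\sqrt B$, and $y$ is a nonnegative combination of the orthonormal columns. While only columns have been selected, the residual consists of the unselected terms of this combination. Each row thus has correlation at most $1+B\mu\varepsilon$. This is less than $k\mu+\varepsilon$, the correlation of any unselected $g_j$ with $j\le B$. The first $B$ selections are therefore $g_1,\dots,g_B$, all of them wrong.

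Taking $B=b+1$ leaves only $k-1$ rounds for correct atoms. Hence

$$R_b\le\frac{\sqrt{b+1}\,\delta}{1-(b+1)\mu}\qquad\text{if }(b+1)\mu<1.\tag{13}$$

Part (a) follows from (9), (13) and Theorem 4.

Now suppose also that $Bk\mu^2>\delta$. After the first $B$ rounds, each row has correlation at most $1-Bk\mu^2<k\mu$. NOMP thus goes on to select $g_{B+1},\dots,g_q$. The residual is then a nonnegative multiple of $g_{q+1}$. If it is nonzero, that atom is selected next. NOMP ends with zero residual and has selected no correct atom, so

$$\sup_bR_b\le\frac{\sqrt B\,\delta}{1-B\mu}.\tag{14}$$

If $\delta<1/4$, take $B=\lfloor\delta/(k\mu^2)\rfloor+1$. Since $k\mu>3/4$ and $\mu<1/2$, we have $B\le2(1+k\delta)$ and $B\mu\le\delta/(k\mu)+\mu<5/6$. The right side of (14) is then at most $9\delta\sqrt{1+k\delta}$. Theorem 4 gives $\sup_bR_b<1$, which covers the case $\delta\ge1/4$ and completes the upper bound in (b).

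For the lower bound, take $b=\lfloor k\delta/2\rfloor$. Then $\delta_K\ge\delta/2$ and $b+1\ge\max\{1,k\delta/2\}\ge(1+k\delta)/3$. By (8),

$$R_b\ge\min\Big\{\frac1{\sqrt6},\ \frac{\delta\sqrt{1+k\delta}}{7\sqrt3}\Big\},$$

and $7\sqrt3<13$. $\square$

For example, let $c=3/4$. The limiting constant in (1) is about $0.177$, and the true tolerance in $k$ rounds is $0.25$. Seven extra rounds raise it to the optimal value $1/\sqrt2\approx0.707$, while six do not.

We can also locate the point at which extra rounds stop being sufficient. If $k^{1/3}(1-k\mu)\to\infty$, then $\sup_bR_b\to1/\sqrt2$ by Theorems 2 and 4. If $k^{1/3}(1-k\mu)\to0$, then $\sup_bR_b\to0$ by part (b).

## 5. Conclusion

We have determined the exact worst-case noise tolerance of $k$-round NOMP on nonnegative dictionaries with $\mu<1/k$. Its decay with $1-k\mu$ comes from stopping after $k$ rounds. When $k\mu$ stays bounded away from 1, boundedly many extra rounds, followed by keeping the $k$ largest coefficients, make NOMP asymptotically as stable as any encoder. For $b\ge1$, our bounds match in the limit but do not give $R_b$ exactly at finite $k$. The guarantees concern exact nonnegative least squares updates, and we have not analyzed the truncated approximation that Lin and Kung suggest in practice.

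## References

Bruckstein, A., Elad, M., and Zibulevsky, M. On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations. *IEEE Trans. Inform. Theory*, 54(11):4813–4820, 2008.

Cai, T. T. and Wang, L. Orthogonal matching pursuit for sparse signal recovery with noise. *IEEE Trans. Inform. Theory*, 57(7):4680–4688, 2011.

DeVore, R. and Temlyakov, V. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5:173–187, 1996.

Donoho, D., Elad, M., and Temlyakov, V. Stable recovery of sparse overcomplete representations in the presence of noise. *IEEE Trans. Inform. Theory*, 52(1):6–18, 2006.

Herzet, C., Soussen, C., Idier, J., and Gribonval, R. Exact recovery conditions for sparse representations with partial support information. *IEEE Trans. Inform. Theory*, 2013. arXiv:1305.4008.

Herzet, C., Drémeau, A., and Soussen, C. Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay. *IEEE Trans. Inform. Theory*, 2016. arXiv:1401.7533.

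Lin, T.-H. and Kung, H. T. Stable and efficient representation learning with nonnegativity constraints. In *ICML*, 2014.

Livshitz, E. On the optimality of the orthogonal greedy algorithm for μ-coherent dictionaries. *J. Approx. Theory*, 164(5):668–681, 2012.

Makurin, M., Malykhin, Yu., Ryutin, K., and Temlyakov, V. Some theoretical and practical results on noisy signals recovery. arXiv:2609.11765, 2026.

Needell, D. and Tropp, J. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.*, 26(3):301–321, 2009.

Nguyen, T. T., Soussen, C., Idier, J., and Djermoune, E.-H. K-step analysis of orthogonal greedy algorithms for non-negative sparse representations. *Signal Processing*, 2021. Preprint: Sign preservation analysis of orthogonal greedy algorithms, hal-01971697.

Plumbley, M. On polar polytopes and the recovery of sparse representations. *IEEE Trans. Inform. Theory*, 53(9):3188–3195, 2007.

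Slawski, M. and Hein, M. Sparse recovery by thresholded non-negative least squares. In *NIPS*, 2011.

Somani, R., Gupta, C., Jain, P., and Netrapalli, P. Support recovery for orthogonal matching pursuit: Upper and lower bounds. In *NeurIPS*, 2018.

Tropp, J. Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory*, 50(10):2231–2242, 2004.

Zhang, T. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory*, 57(9):6215–6221, 2011.
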